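# Obviously Strategyproof Lotteries for Buying a Shareable Resource in Blocks, with Logarithmic Loss under Volume Discounts

Claude

*Autonomous unpublished manuscript*

## Abstract

A group of $n$ agents buys a resource that is sold in whole blocks but can be divided freely among them. Kamble and Walrand gave a collusion-resistant mechanism for one block, and left open both the case of many blocks and the question of worst-case welfare. We address both under obvious strategyproofness. This implies weak coalition-strategyproofness, though not the stronger notion that they use.

For every subadditive price list, and for satiable utilities that need not be concave, we give a lottery over obviously strategyproof mechanisms whose expected social cost is $O(\log n)$ times the optimum. This order is the best possible. Payments equal the price exactly if one agent may be paid a rebate; otherwise they are non-negative and cover the price. Without randomization we obtain the ratio $O(\sqrt{n\log n})$, and we exhibit a price list on which every deterministic, obviously strategyproof, voluntary and cost-covering mechanism has ratio $\Omega(\sqrt n)$. For arbitrary price lists and concave utilities, a second lottery, also with a rebate, secures a constant fraction of the welfare that any purchase of $K$ blocks would yield at prices inflated by $O(\log n+\log\log K)$.

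## 1 Introduction

Buyers often join forces because large orders are cheaper. Farms order fertilizer through a cooperative, universities lease network capacity as a consortium, and small wireless carriers may acquire several blocks of spectrum together. The seller quotes a price for each whole number of units, and the members divide the purchase as they please. The group must decide how much to order, who receives what, and who pays what, although each member's needs are private.

Kamble and Walrand [12] identify this as their general problem: demands are continuous, and successive blocks cost $a_1,a_2,\dots$. They solve the case of one block by fixing shares in advance and removing the buyers who cannot afford theirs. They close by asking about worst-case welfare.

With many blocks, the group must also discover the *scale* at which to buy. Under volume discounts a small order can be unprofitable when a large one is profitable, and members disagree about which profitable scale is best. To our knowledge, the best approximation to the social cost previously available for this problem with any form of collusion-resistance was $n$, which is also what the members achieve by shopping separately.

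We prove three results.

1. **Volume discounts.** Let the price list be subadditive, as it effectively is whenever orders may be split. A lottery over obviously strategyproof mechanisms has social cost ratio $O(\log n)$, for satiable utilities that need not be concave (Theorem 5.1). Every member does at least as well as by buying alone. A logarithmic loss is unavoidable even for one block and without collusion. Thus an unknown scale and resistance to collusion together cost only a constant factor.
2. **The role of randomization.** Over subadditive price lists, the best ratio of a deterministic, obviously strategyproof, voluntary and cost-covering mechanism lies between $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$ (Theorems 6.1 and 6.2).
3. **Arbitrary prices.** For every sequence $a_1,a_2,\dots$, including limited supply, and for concave utilities, a lottery over obviously strategyproof mechanisms obtains a constant fraction of the optimal welfare at logarithmically inflated prices (Theorem 7.1).

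Two qualifications apply throughout. First, collusion-resistance means that, once the lottery is drawn, no coalition can make *all* its members strictly better off. The definition in [12] also rules out help from indifferent members, and our mechanisms do not satisfy it. Second, exact budget balance uses one buyer, the treasurer, whose payment may be negative. For volume discounts this can be avoided, at the cost of possibly overcollecting.

## 2 Model: Buying a resource in blocks

A group $L=\{1,\dots,n\}$, with $n\ge2$, faces a posted *tariff*: $K$ blocks cost $A(K)=a_1+\dots+a_K$, where $a_k\in[0,\infty]$. A real quantity $q\geq 0$ therefore costs $C(q)=A(\lceil q\rceil)$.

We call the tariff *subadditive* if $0<a_1<\infty$ and $A(K+K')\le A(K)+A(K')$ for all $K,K'$. Then $C$ is subadditive too. Non-increasing marginal prices are the main example.

**Definition 2.1.** $\mathcal U$ is the class of non-decreasing, right-continuous functions $U:\mathbb R_+\to\mathbb R_+$ with $U(0)=0$ that are constant from some point on. The class of its concave members is $\mathcal C$.

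Buyer $i$ privately knows $U_i\in\mathcal U$. If he receives $x_i$ and pays $p_i$, his net utility is $u_i=U_i(x_i)-p_i$. His *stand-alone surplus* is $\max_x [U_i(x)-C(x)]\ge 0$.

For an allocation $x$ with total $|x|=\sum_i x_i$, the *welfare*, the *unmet utility* and the *social cost* are
$$W(x)=\sum_iU_i(x_i)-C(|x|),\qquad M(x)=\sum_i\big(U_i(\infty)-U_i(x_i)\big),\qquad SC(x)=C(|x|)+M(x).$$
The sum $W+SC$ does not depend on $x$. A mechanism has *ratio* $\alpha$ if, at every profile of utilities, its expected social cost is at most $\alpha\min_x SC(x)$. We write $H=1+\frac12+\dots+\frac1n$.

A deterministic mechanism is a game tree with perfect information in which every play ends at an outcome $(x,p)$, together with a *sincere* strategy for each buyer and each utility function. It is *voluntary* if sincere buyers have $u_i\ge0$. It is *cost-covering* if $\sum_ip_i\ge C(|x|)$, and *budget balanced* if equality holds.

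**Definition 2.2 (Obvious strategyproofness [13]).** Consider a buyer, his utility function, and a node of his that can be reached while he plays sincerely. The mechanism is *obviously strategyproof* (OSP) if, in every such case, each net utility he can obtain by continuing sincerely is at least each net utility he can obtain after a different move.

Perfect information is no restriction for this notion [2]. An OSP mechanism is *weakly coalition-strategyproof*: when a coalition deviates, the first member to leave the sincere path cannot strictly gain [13]. In a *lottery* over mechanisms, the mechanism is drawn and announced before anyone moves.

## 3 Plan mechanisms: a structural overview through examples

Both examples use $A(K)=\min\{K,8\}$. Blocks cost $1$ each, and a payment of $8$ buys unlimited use.

**Example 3.1 (The problem of scale).** Let every buyer have $U(x)=\frac34\min\{x,8\}$. Nobody buys alone. No single block is worth its price, so sharing one block at a time never gets started. The social cost is then $6n$, whereas the optimum is $8$.

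One might try several scales in turn, but this invites manipulation. Take two buyers with
$$U_1(x)=0.6\min\{2x,1\}+0.45\min\{x,8\},\qquad U_2(x)=0.2\min\{2x,1\}+0.75\min\{x,8\}.$$
Sharing unlimited use equally gives net utilities $(0.2,\,2.2)$. Sharing one block equally gives $(0.325,\,0.075)$. Whichever deal is offered first, one buyer gains by rejecting it.

Our mechanism therefore offers each buyer at most one scale. That scale is chosen from the reports of buyers whose own outcomes are already final.

**Example 3.2 (Learning the scale).** Buyers are served in rounds. The opening round contains two buyers with $U(x)=\frac34\min\{x,8\}$. They face the seller's prices and buy nothing. They then report their utilities, which show that unlimited use would have been worth $12$ to them.

The next round is accordingly offered a *plan*, with a fixed fee of $8$ and a unit price of $0$. Suppose that its three members have utilities $\frac v8\min\{x,8\}$ with $v=6,5,2$. Each is asked for $8/3$, and the third refuses. The other two are asked for $4$ each, and they agree. All later buyers may now use the plan without a fee.

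In general there is a ladder of plans with rising fees and falling unit prices. The rounds are random and double in expected size, so that the buyers already served are representative of those who come next.

## 4 Related work

For binary demands and submodular costs, the Shapley mechanism of Moulin and Shenker [16] is coalition-strategyproof and budget balanced. Roughgarden and Sundararajan [19] introduced the social cost objective and showed that this mechanism has ratio $H$. Dobzinski, Mehta, Roughgarden and Sundararajan [5] proved a lower bound of $\Omega(\log n)$, which also covers randomized mechanisms.

For variable demands and decreasing marginal costs, Moulin's characterization of coalition-strategyproof cost sharing leaves only the sequential stand-alone methods [15]. These buy nothing in the first part of Example 3.1. Mehta, Roughgarden and Sundararajan [14] showed the value of the weak collusion requirement, with applications to several levels of service. Bergantiños, Massó and Neme [3] study the division of an endogenous number of whole units without money.

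The closest work is that of Dobzinski and Ovadia [7] and of Birmpas, Markakis and Schäfer [4]. The Potential Mechanism of [7] is strategyproof, covers the cost, and has ratio $2H$ for all subadditive combinatorial costs. It is not weakly coalition-strategyproof. For instance, two buyers who each value a public good of cost $1$ at $0.9$ pay $0.6$ each, but only $0.5$ if both report $1$. The collusion-resistant mechanism in [7] has a linear ratio, and the authors ask whether this can be improved.

The ascending mechanism of [4] is weakly coalition-strategyproof and budget balanced, with ratio $H$. This guarantee requires symmetric submodular valuations and a cost that is a sum of symmetric submodular costs of separate items. A discount on the pooled quantity does not in general have that form. We improve on the linear ratio, for the weak notion, for every subadditive cost of a pooled quantity.

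Several of our tools are borrowed:

- equal sharing of a fee [16], and the use of a residual claimant [9];
- approximation of economies of scale by two-part prices, as in buy-at-bulk network design [10];
- setting terms from a random sample [8], and relearning them on doubling samples [1];
- the "be the leader" inequality [11].

Section 7 combines the mechanism of [12] with the sampling and posted price scheme of Dobzinski, Nisan and Schapira [6]. Ron and Schoepflin [18] use schemes of that kind for OSP auctions.

## 5 Definition and main results

In this section the tariff is subadditive. For $\ell\ge1$, define
$$F_\ell=2^{\ell-1}a_1,\qquad Q_\ell=\sup\{K:A(K)\le F_\ell\},\qquad \rho_\ell=F_\ell/Q_\ell,$$
where $\rho_\ell=0$ if $Q_\ell=\infty$. *Plan $\ell$* consists of the fee $F_\ell$ and the price list $\pi_\ell(x)=\min\{C(x),\rho_\ell x\}$. Plan $0$ has $F_0=0$ and $\pi_0=C$. Put
$$c_i(\ell)=\min_{x\geq 0}\big[U_i(\infty)-U_i(x)+\pi_\ell(x)\big],\qquad c_T(\ell)=\sum_{i\in T}c_i(\ell).$$
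The minimum exists because the bracket is lower semicontinuous and $U_i$ is eventually constant.

---

**Plan mechanism with rounds $B_0,\dots,B_J$ and parameter $\beta>0$**

Buyer $n$ is the treasurer. The rounds, which may be empty, partition the other buyers. Let $P_j=B_0\cup\dots\cup B_{j-1}$. The current plan is initially $\lambda=0$. For $j=0,\dots,J$:

1. **Proposal.** Using the reports of $P_j$, let $\ell_j$ be the smallest minimizer of $\Phi_j(\ell)=c_{P_j}(\ell)+\beta F_\ell$.
2. **Subscription.** If $\ell_j\le\lambda$, put $R=\emptyset$. Otherwise an *offer* is made. Starting from $R=B_j$, ask the members of $R$ in turn whether they would pay $F_{\ell_j}/|R|$. After a refusal, remove that buyer and begin again. Stop when $R$ is empty or all its members agree; in the latter case they pay.
3. **Orders.** Each member of $R$ buys a quantity of his choice at the prices $\pi_{\ell_j}$. The other members of $B_j$ do so at the prices $\pi_\lambda$. Then, if $R\neq\emptyset$, set $\lambda=\ell_j$.
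4. **Reports.** The members of $B_j$ report their utility functions.

Let $X$ be the total quantity ordered and $Y$ the total paid. The treasurer chooses a quantity $x$ and pays $C(X+x)-Y$.

---

A sincere buyer agrees to a fee share if and only if it is at most $c_i(\lambda)-c_i(\ell_j)$. He orders an optimal quantity and reports truthfully.

The *random plan mechanism* has $\beta=20H$ and $J=\lceil\log_2n\rceil$. Each buyer other than the treasurer is placed independently in $B_0$ with probability $2^{-J}$, and in $B_j$ with probability $2^{j-1-J}$ for $1\le j\le J$.

Our main result is the following. We have not tried to optimize constants.

**Theorem 5.1.** *Let the tariff be subadditive and the utilities lie in $\mathcal U$. Every realization of the random plan mechanism is OSP and budget balanced, and gives each buyer at least his stand-alone surplus. Only the treasurer's payment can be negative. For every allocation $x^*$,*
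$$\mathbb E\sum_iu_i\ \ge\ \sum_iU_i(x_i^*)-360H\Big(C(|x^*|)+2^{-n}M(x^*)\Big).\tag{1}$$
*In particular, the mechanism has ratio $360H$.*

Apart from the term in $2^{-n}$, the group does as well as a fully informed planner facing prices that are $O(\log n)$ times higher. The factor does not depend on the tariff or on the number of blocks.

The proof uses four lemmas. We call $b_i=U_i(\infty)-u_i$ the *burden* of buyer $i$.

**Lemma 5.1.**

1. *$C(q)\le F_\ell+\rho_\ell q$ for all $q\geq0$ and $\ell\ge1$.*
2. *$c_i(\ell)$ is non-increasing in $\ell$, and $c_i(0)-c_i(\ell)\le F_\ell$.*
3. *If $C(|x^*|)\le F_\ell$, then $c_L(\ell)\le M(x^*)+F_\ell$.*

*Proof.* If $Q_\ell=\infty$, then $C\le F_\ell$. Otherwise subadditivity gives $C(q)\le\lceil q/Q_\ell\rceil F_\ell$. This proves the first claim, and shows that $\pi_0-F_\ell\le\pi_\ell\le\pi_0$.

Subadditivity also gives $Q_{\ell+1}\ge2Q_\ell$. Hence $\rho_\ell$ and $\pi_\ell$ are non-increasing in $\ell$, and the second claim follows.

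For the third, if $\ell=0$ then $x^*=0$ and the claim is immediate. Otherwise $|x^*|\le Q_\ell$, so $\sum_i\pi_\ell(x_i^*)\le\rho_\ell|x^*|\le F_\ell$. ∎

**Lemma 5.2.** *Every plan mechanism is OSP and budget balanced. Every sincere buyer has $b_i\le c_i(0)$; that is, he obtains at least his stand-alone surplus.*

*Proof.* Consider a buyer who is asked for a fee share. Refusing leads to a burden of at least $c_i(\lambda)$, and exactly $c_i(\lambda)$ if he then orders sincerely.

Suppose that the sincere answer is yes. Continuing sincerely, he either refuses later or pays a share of at most $c_i(\lambda)-c_i(\ell_j)$. In both cases his burden is at most $c_i(\lambda)$.

Suppose that the sincere answer is no. Shares only rise, so every continuation after a yes gives a burden of at least $c_i(\lambda)$.

When a buyer orders, he chooses from a fixed price list and his outcome becomes final. His report cannot affect that outcome. The treasurer also chooses from a fixed list. So the mechanism is OSP, and every other buyer has $b_i\le c_i(\lambda)\le c_i(0)$.

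Budget balance holds by construction. To bound the treasurer's burden, we show that $Y\ge C(X)$. Let $\lambda$ be the final plan. If $\lambda=0$, this is subadditivity. Otherwise the fee $F_\lambda$ was collected, and each order $x_i$ was charged at least $\pi_\lambda(x_i)$. Let $T$ be the set of orders with $\pi_\lambda(x_i)=C(x_i)$, and let $q$ be the total of the other orders. Then
$$Y\ \ge\ \sum_{i\in T}C(x_i)+F_\lambda+\rho_\lambda q\ \ge\ \sum_{i\in T}C(x_i)+C(q)\ \ge\ C(X).$$
The treasurer's price for $x$ is therefore at most $C(X+x)-C(X)\le C(x)$. ∎

From now on all buyers are sincere. We define $\Phi_{J+1}$ and $\ell_{J+1}$ by the formula in Step 1.

**Lemma 5.3.** *In every plan mechanism, $0=\ell_0\le\ell_1\le\dots\le\ell_{J+1}$. For every $k\le J+1$ and every $\ell$,*
$$\sum_{j=1}^{k}c_{B_{j-1}}(\ell_j)\le c_{P_k}(\ell)+\beta F_\ell.\tag{2}$$
*For every round $j$,*
$$\sum_{i\in B_j}b_i\le c_{B_j}(\ell_j)+HF_{\ell_j}\mathbf 1[\text{an offer is made in round }j].\tag{3}$$
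*If an offer is made and ends with $R=\emptyset$, then $c_{B_j}(\ell_j-1)-c_{B_j}(\ell_j)<HF_{\ell_j}$.*

*Proof.* The difference $\Phi_{j+1}-\Phi_j=c_{B_j}$ is non-increasing. For $\ell<\ell_j$, the inequality $\Phi_j(\ell)>\Phi_j(\ell_j)$ therefore also holds for $\Phi_{j+1}$. So $\ell_{j+1}\ge\ell_j$.

Next,
$$\min\Phi_j=\Phi_{j-1}(\ell_j)+c_{B_{j-1}}(\ell_j)\ge\min\Phi_{j-1}+c_{B_{j-1}}(\ell_j).$$
Summing over $j$, and using $\min\Phi_0=0$, gives (2).

If there is no offer, monotonicity gives $\ell_j=\lambda$, and (3) is an equality. If there is an offer, a buyer removed when $|R|=t$ has $c_i(\lambda)-c_i(\ell_j)<F_{\ell_j}/t$. Each value of $t$ occurs at most once, and $t=1$ does not occur if the fee is paid. This proves (3).

If everyone is removed, then $c_{B_j}(\lambda)-c_{B_j}(\ell_j)<HF_{\ell_j}$. Since $\lambda\le\ell_j-1$, the last claim follows. ∎

We now use the random rounds. For a vector $d$ indexed by the buyers other than the treasurer, write $d(T)=\sum_{i\in T}d_i$.

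**Lemma 5.4.** *Fix $j\geq1$ in the random plan mechanism.*

1. *For a fixed $d\in[0,1]^{n-1}$, the probability that $d(P_j)\ge10H$ and $d(B_j)<H$ is at most $n^{-3}$.*
2. *For a fixed coordinatewise chain $d^0\ge d^1\ge\dots\ge d^s$ in $[0,1]^{n-1}$,*
$$\mathbb E\max_{\ell}\big[d^\ell(B_j)-8d^\ell(B_{j-1})\big]\le9.$$

*Proof.* Let $T,T'$ be disjoint random sets that each buyer joins, independently of the others, with probabilities $q$ and $p$. Let $\alpha>1>\gamma>0$ and $d,e\in[0,1]^{n-1}$. By convexity of $t\mapsto\alpha^t$ and $t\mapsto\gamma^t$,
$$\mathbb E\big[\alpha^{d(T)}\gamma^{e(T')}\big]=\prod_i\big(1+q(\alpha^{d_i}-1)+p(\gamma^{e_i}-1)\big)\le\exp\big(q(\alpha-1)|d|-p(1-\gamma)|e|\big).\tag{4}$$

For the first claim, take $T=P_j$ and $T'=B_j$, so that $p=q$. With $e=d$, $\alpha=3/2$ and $\gamma=1/2$, the expectation in (4) is at most $1$. On the event in question, the random variable is at least $((3/2)^{10}/2)^H\ge \exp(3H)\ge n^3$. Markov's inequality gives the claim.

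For the second, take $T=B_j$ and $T'=B_{j-1}$, so that $q\le2p$. Let $\alpha=5/4$ and $\gamma=\alpha^{-8}<1/5$. For each integer $t\geq1$, group together the vectors with $t-1\le p|d^\ell|<t$. If $d$ and $e$ are the largest and smallest vectors of a group, every bracket in that group is at most $d(T)-8e(T')$. Writing $Z$ for the maximum, (4) gives
$$\mathbb E\,\alpha^Z\le\sum_{t\ge1}\exp\Big(\frac t2-\frac45(t-1)\Big)=\frac{\exp(1/2)}{1-\exp(-3/10)}<7<\alpha^9.$$
By Jensen's inequality, $\mathbb EZ\le9$. ∎

**Proof of Theorem 5.1.** By Lemma 5.2, only the efficiency claims remain. If $x^*=0$, then (1) holds because every $u_i\geq0$.

Otherwise, write $M=M(x^*)$. Let $\ell^*\geq1$ be the least index with $F_{\ell^*}\ge C(|x^*|)+2^{-n}M$, and put $F=F_{\ell^*}$. Since $C(|x^*|)\geq a_1$, this choice and Lemma 5.1 give
$$F\le2\big(C(|x^*|)+2^{-n}M\big),\qquad c_L(\ell^*)\le M+F\le(2^n+1)F.\tag{5}$$

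Call $b_i-c_i(\ell^*)$ the *excess* of buyer $i$. By Lemmas 5.1 and 5.2, it is at most $F$. As $\mathbb E|B_0|\le1$, the treasurer and $B_0$ together have expected excess at most $2F$.

For $j,\ell\ge1$, let $E_{j,\ell}$ be the event
$$\ell_j=\ell\quad\text{and}\quad c_{B_j}(\ell-1)-c_{B_j}(\ell)<HF_\ell.$$
If $\ell_j=\ell$, then $\Phi_j(\ell)\le\Phi_j(\ell-1)$, and so $c_{P_j}(\ell-1)-c_{P_j}(\ell)\ge\beta F_\ell/2=10HF_\ell$. Applying the first part of Lemma 5.4 to $d_i=(c_i(\ell-1)-c_i(\ell))/F_\ell$ gives
$$\Pr(E_{j,\ell})\le n^{-3}.$$

*Rounds with $\ell_j>\ell^*$.* Comparing $\Phi_j(\ell_j)$ with $\Phi_j(\ell^*)$ gives $\beta F_{\ell_j}/2\le c_L(\ell^*)$. By (5), $\ell_j\le\ell^*+n$. Unless $E_{j,\ell_j}$ occurs, (3) yields
$$\sum_{i\in B_j}b_i\le c_{B_j}(\ell_j)+HF_{\ell_j}\le c_{B_j}(\ell_j-1)\le c_{B_j}(\ell^*),$$
so the round has no positive excess. In any case its excess is at most $nF$. There are at most $Jn\le n^2$ relevant events. These rounds therefore contribute at most $F$ in expectation.

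*Rounds with $j\geq1$ and $\ell_j\le\ell^*$.* By monotonicity, these are the rounds $1,\dots,k$ for some random $k\geq0$. Put $D_j(\ell)=c_{B_j}(\ell)-c_{B_j}(\ell^*)$. By (3), the excess of round $j$ is at most $D_j(\ell_j)$, plus $HF_{\ell_j}$ if an offer is made.

Successful offers concern distinct plans, so their terms $HF_{\ell_j}$ sum to at most $2HF$. A failed offer of plan $\ell$ in round $j$ implies $E_{j,\ell}$, by Lemma 5.3. The terms of the failed offers thus have expected sum at most $Jn^{-3}\cdot2HF\le F$.

It remains to bound the terms $D_j(\ell_j)$. Define
$$Z_j=\max_{\ell\le\ell^*}\big[D_j(\ell)-8D_{j-1}(\ell)\big].$$
Taking $\ell=\ell^*$ shows that $Z_j\ge0$. The second part of Lemma 5.4, with $d_i^\ell=(c_i(\ell)-c_i(\ell^*))/F$, gives $\mathbb EZ_j\le9F$. Inequality (2), with $\ell=\ell^*$, gives $\sum_{j=1}^kD_{j-1}(\ell_j)\le\beta F$. Hence
$$\mathbb E\sum_{j=1}^kD_j(\ell_j)\le8\beta F+\sum_{j=1}^J\mathbb EZ_j\le(160H+9J)F.$$

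Since $n>2^{J-1}$, we have $J\le2H-1$. Adding all the contributions to $c_L(\ell^*)\le M+F$, we obtain
$$\mathbb E\sum_ib_i\le M+(5+162H+9J)F\le M+180HF.$$
Together with (5), this is (1).

Finally, $\sum_ib_i$ is the social cost of the outcome, and $1+360H2^{-n}\le360H$. So (1) implies the stated ratio. ∎

**Remark (Non-negative payments).** The treasurer may instead be charged $\max\{0,C(X+x)-Y\}$. This is still a fixed price list bounded by $C(x)$. The same proof gives all the conclusions of Theorem 5.1, with cost-covering in place of budget balance and with no negative payment. Inequality (1) then counts any overcollection as lost.

If $A$ is unbounded, let the treasurer take his largest optimal quantity. The overcollection is then less than $a_1$, since otherwise he could take one more block for free.

The logarithm cannot be removed. The following is the argument of [5], adapted to our model.

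**Proposition 5.1.** *Let $0<a_1<\infty$ and $\varepsilon>0$. There is a distribution of profiles in $\mathcal C$, each fully satisfied by one block, with $\mathbb E\sum_iU_i(\infty)=\varepsilon Ha_1$, on which every lottery over strategyproof, voluntary, cost-covering mechanisms has $\mathbb E\sum_iU_i(x_i)\le\sqrt{2\varepsilon}\cdot\varepsilon Ha_1$. Hence every such lottery has ratio at least $H/16$.*

*Proof.* Let $U_i(x)=(\varepsilon a_1/k_i)\min\{nx,1\}$, with the $k_i$ independent and uniform on $\{1,\dots,n\}$. Any posted price for the share $1/n$ earns at most $\varepsilon a_1/n$ in expectation from buyer $i$. For one buyer with a linear value, no truthful voluntary mechanism earns more than the best posted price [17]. Expected total payments are thus at most $\varepsilon a_1$, so a purchase has probability at most $\varepsilon$.

The total $T=\sum_iU_i(\infty)$ satisfies $\mathbb ET^2\le(\varepsilon a_1)^2(H^2+\sum_{k\le n}k^{-2})\le2(\mathbb ET)^2$. The Cauchy–Schwarz inequality gives the first claim. For $\varepsilon=1/8$, the expected unmet utility is at least $Ha_1/16$, while the optimal social cost is at most $a_1$. ∎

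## 6 Deterministic mechanisms

When the rounds are fixed, their size matters in two opposing ways. A small round may be unable to pay a fee. A large round may contain all the buyers who need a scale that has not yet been discovered. We show that this tension is inherent.

**Theorem 6.1.** *Let the tariff be subadditive and the utilities lie in $\mathcal U$. Put $m=\lceil\sqrt{nH}\rceil$. Any plan mechanism with $\beta=1$ and at most $\lceil n/m\rceil$ rounds, each of size at most $m$, has ratio $O(\sqrt{n\log n})$.*

*Proof.* Let $x^*$ be optimal, with social cost $\Gamma$. Let $\ell^*\geq0$ be least with $F_{\ell^*}\ge C(|x^*|)$. By Lemma 5.1, $c_L(\ell^*)+F_{\ell^*}\le4\Gamma$. Hence $F_{\ell_j}\le4\Gamma$ for all $j\le J+1$, and (2) gives $\sum_{j=0}^Jc_{B_j}(\ell_{j+1})\le4\Gamma$.

The difference $c_{B_j}(\ell_j)-c_{B_j}(\ell_{j+1})$ vanishes unless $\ell_{j+1}>\ell_j$, and is then at most $mF_{\ell_{j+1}}$. The fees double, so these differences sum to at most $8m\Gamma$. The treasurer's burden is at most $c_n(0)\le\Gamma$. By (3), the social cost is at most $(5+8m+4H\lceil n/m\rceil)\Gamma$. ∎

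**Theorem 6.2.** *For the tariff $a_k=1/k$, every deterministic, OSP, voluntary and cost-covering mechanism has ratio at least $\sqrt n/128$. This holds even on $\mathcal C$, and even if negative payments are allowed.*

*Proof.* Since $A(K)\to\infty$ and $A(K)/K\downarrow0$, we can choose integers $n\le z_1<\dots<z_{2n}$ with $A(z_1)\ge32$ and
$$A(z_{k+1})\ge2A(z_k),\qquad \frac{A(z_{k+1})}{z_{k+1}}\le\frac{A(z_k)}{2z_k}.$$
Let $m=\lceil\sqrt n\rceil$, and define
$$g_0(x)=\frac{\min\{nx,1\}}{5m},\qquad g_k(x)=\frac{A(z_k)}{16}\min\{x/z_k,1\}\quad(1\le k\le2n).$$
Summing two geometric series, over $z_k\le K$ and over $z_k>K$, gives
$$\sum_{k=1}^{2n}2g_k(K)\le A(K)/2\qquad\text{for every integer }K\ge1.\tag{6}$$
We use the *small* type $g_0$, the *pure* types $2g_k$, and the *mixed* types $2g_0+g_k$.

Follow the path of play when every buyer is small. At a node of this path, a type is *available* to a buyer if it would have made all his moves so far. Any profile of available types reaches the node. We call a buyer

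- *out* if some mixed type is unavailable to him;
- *narrow* if he is not out and at least $n$ pure types are unavailable to him;
- *open* otherwise.

A move changes only the mover's status. Let $\nu$ be the first node with $m$ narrow buyers, or the final node if there is none.

**Claim.** *Let $\mu$ be a node of the path, no later than $\nu$, with fewer than $m$ narrow buyers.*

*(a) A buyer who is out at $\mu$ receives quantity $0$ at every profile that reaches $\mu$ and in which he is small.*

*(b) For every buyer $i$ and every type available to him at $\mu$, some profile with that type for $i$ reaches $\mu$ and ends with no purchase and no payments.*

We argue by induction along the path. For (a), the buyer became out by a move at an earlier node, where some mixed type $t$ would have moved differently. By (b) at that node, type $t$ can obtain net utility $0$ by sincere play. Let $(x,p)$ be the buyer's outcome at a profile as in (a). Obvious strategyproofness gives $t(x)-p\le0$, and voluntariness gives $p\le g_0(x)$. Since $t\ge2g_0$, this forces $x=0$.

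For (b), make the other out and narrow buyers small. Give the other open buyers available pure types whose indices are distinct and differ from any index used by $i$. This is possible because each has more than $n$ available. By (a), the other out buyers receive nothing. If $K\ge1$ blocks were bought, then by (6) the total utility would be at most
$$\frac{m+1}{5m}+\frac{A(K)}2<A(K).$$
A voluntary, cost-covering mechanism cannot do this. So nothing is bought, and the same two properties force all payments to be $0$. This proves the claim.

Suppose first that there are never $m$ narrow buyers. By (b) at the final node, nothing is bought when everyone is small. The social cost is $n/(5m)\ge\sqrt n/10$, whereas one block, at cost $1$, would satisfy everybody.

Otherwise there are $m$ narrow buyers at $\nu$. By averaging, some pure type $2g_k$ is unavailable to a set $T$ of at least $m/2$ of them. Give the members of $T$ the type $2g_0+g_k$, and make all other buyers small. This profile reaches $\nu$.

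For $i\in T$, consider the node at which his type $2g_k$ would have left the path. Part (b) at that node, obvious strategyproofness and voluntariness give
$$2g_k(x_i)\le p_i\le2g_0(x_i)+g_k(x_i).$$
Thus $g_k(x_i)\le1$, and his unmet utility is at least $A(z_k)/16-1\ge A(z_k)/32$. On the other hand, giving $z_k$ to every buyer satisfies them all, at cost $A(nz_k)\le A(z_k)+\ln n\le2A(z_k)$. The ratio is therefore at least $m/128$. ∎

## 7 Arbitrary tariffs

When marginal prices rise or supply is limited, the buyers also compete with one another. Fixed shares then perform poorly. Suppose that one block is for sale, all utilities are linear with slopes above its price, and one slope dwarfs the others. Equal sharing obtains only about $1/n$ of the optimal welfare.

We therefore use equal sharing only to finance the order. In this section utilities lie in $\mathcal C$. Let $V_T(q)$ be the largest total utility that a set $T$ of buyers can obtain from a quantity $q$, and put $\beta_\ell=144(H+\ln(\ell+2))$.

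---

**Finance-and-resell mechanism**

Choose a treasurer uniformly at random. Place each other buyer independently and uniformly in a sample $S$, a set of guarantors $G$, or a set of customers $D$. The members of $S$ receive nothing, pay nothing, and report their utilities. A fair coin, tossed in advance, selects one of two procedures.

**Exclusive sale.** Rank the buyers other than the treasurer by stand-alone surplus, breaking ties by index. Offer the members of $G\cup D$, in turn, the sole right to buy from the seller. Its price is the largest surplus reported in $S$, or $0$ if $S$ is empty, and is paid to the treasurer. A sincere buyer accepts if and only if he outranks every member of $S$.

**Joint purchase.**

1. Choose $\ell\ge0$ to maximize $V_S(2^\ell)-\beta_\ell A(2^\ell)$. Stop if the maximum is not positive. Otherwise put $Q=2^\ell$.
2. Run the equal-share mechanism of [12] on $G$. While $t$ guarantors remain, ask each to pay $A(Q)/t$ for the quantity $Q/(2t)$, removing anyone who refuses. Stop if nobody remains. Otherwise buy $Q$ blocks on the agreed terms.
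3. Let the customers buy in turn from the other $Q/2$, at the unit price $\rho=V_S(Q)/(24Q)$. The treasurer receives the proceeds and the unsold stock.

---

**Theorem 7.1.** *For every tariff and all utilities in $\mathcal C$, every realization of this mechanism is OSP, voluntary and budget balanced. Only the treasurer's payment can be negative. There are absolute constants $c,c'>0$ such that, for every allocation $x^*$ of at most $K\geq1$ blocks,*
$$\mathbb E\,W\ \ge\ c\Big[\sum_iU_i(x_i^*)-c'\big(H+\ln(2+\log_2K)\big)A(K)\Big].$$

For any fixed $c$, a term of order $H$ is necessary: apply Proposition 5.1 with $\varepsilon=c^2/8$. To prove the theorem, we first bound the utility that equal sharing can fail to finance.

**Lemma 7.1.** *If the equal-share mechanism for a quantity $q>0$ at price $p$ removes all of $G$, then $V_G(q)\le(1+H)p$.*

*Proof.* If $t$ buyers had $U_i(q/t)\ge p/t$, then by concavity none of them would refuse while at least $t$ buyers remain. So, for every $t$, fewer than $t$ buyers have this property.

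Take an optimal division $x$ of $q$. The buyers with $U_i(x_i)\le px_i/q$ contribute at most $p$. Sort the utilities of the others as $w_1\ge w_2\ge\cdots$. If $w_t\ge p/t$, then each of the first $t$ has $U_i(q/t)\ge p/t$, by monotonicity when $x_i\le q/t$ and by concavity otherwise. Hence $w_t<p/t$ for every $t$, and these buyers contribute at most $Hp$. ∎

**Proof of Theorem 7.1.** A sincere guarantor is assured of net utility at least $0$, and refusing gives exactly $0$. By concavity, if his current share gives negative net utility, so does every later one. Every other move either cannot affect the mover or is a choice among terms that are already fixed. So the mechanism is OSP and voluntary. It is budget balanced by construction, and hence $W\ge0$.

Fix the treasurer, and write $V(q)$ for $V_T(q)$ when $T$ is the set of all other buyers. We show that, for every $\ell^*\geq0$,
$$\mathbb E\,W\ge2^{-15}\big(V^*-24\beta_{\ell^*}A(2^{\ell^*})\big),\qquad\text{where }V^*=V(2^{\ell^*}).\tag{7}$$
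We may assume that the right side is positive.

Call $\ell$ a *candidate* if $V(2^\ell)\ge\max\{\beta_\ell A(2^\ell),V^*/24\}$. Then $\ell^*$ is a candidate. Let $k_1$ be the least candidate. Given $k_r$, put $v_r=V(2^{k_r})$, and let $k_{r+1}$ be the least candidate $\ell$ with $V(2^\ell)\ge2v_r$, if there is one. Thus $k_r\ge r-1$ and $v_r\ge2^{r-1}V^*/24$.

For each $r$, fix an allocation that attains $v_r$, and put $\gamma_r=72\ln(r+1)$. Note that $\beta_{k_r}\ge2\gamma_r$.

*Case 1: in one of these allocations, some buyer has utility above $v_r/\gamma_r$.* His stand-alone surplus is at least
$$\frac{v_r}{\gamma_r}-A(2^{k_r})\ge\frac{v_r}{2\gamma_r}\ge\frac{V^*}{3456}.$$
With probability at least $\frac12\cdot\frac23\cdot\frac13$, the exclusive sale is selected, the top-ranked buyer is outside $S$, and the second-ranked buyer, if any, is in $S$. The welfare is then the largest stand-alone surplus. This gives (7).

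*Case 2: there is no such buyer.* By the Chernoff bound, any one of $S,G,D$ holds less than $v_r/6$ of the utility in the $r$-th allocation with probability at most $\exp(-\gamma_r/24)=(r+1)^{-3}$. Since $3\sum_{r\ge1}(r+1)^{-3}<2/3$, none of these events occurs with probability at least $1/3$. Assume that none occurs.

For each candidate $\ell$, the last $k_r\le\ell$ has $V(2^\ell)<2v_r$. Therefore
$$V_T(2^\ell)\ge V(2^\ell)/12\qquad\text{for }T=S,G,D\text{ and every candidate }\ell.\tag{8}$$
By (8) at $\ell^*$, the maximum in Step 1 is at least $V^*/24$. So the chosen $\ell$ is a candidate, and $V_S(Q)\ge V^*/24$. By concavity and (8),
$$V_G(Q/2)\ge V(Q)/24>(1+H)A(Q).$$
Lemma 7.1 shows that the purchase takes place. The guarantors' utilities cover its cost, so $W$ is at least the customers' total utility.

If the stock sells out, that total is at least $\rho Q/2=V_S(Q)/48$. If it does not, then by concavity each customer's choice maximizes $U_i(x)-\rho x$ over all $x\geq0$. The total is then at least $V_D(Q)-\rho Q\ge V_S(Q)/24$, by (8).

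Thus $W\ge V^*/1152$ with probability at least $1/6$, which gives (7) in this case too.

Finally, take $\ell^*=\lfloor\log_2K\rfloor$. The allocation $x^*/2$ fits in $2^{\ell^*}$ blocks and retains at least half of each buyer's utility. Each buyer is the treasurer with probability at most $1/2$. So the mean of $V^*$ is at least $\frac14\sum_iU_i(x_i^*)$. Averaging (7) proves the theorem with $c=2^{-17}$ and $c'=2^{14}$. ∎

## 8 Conclusion

Under any subadditive tariff, a group can discover its scale of purchase, share the bill and resist strictly profitable collusion while losing only a logarithmic factor in social cost. The same order of loss already arises for a single block. For obviously strategyproof mechanisms, randomization is essential to this guarantee. Under arbitrary tariffs and concave utilities, a constant fraction of the welfare at logarithmically inflated prices remains attainable with a rebate to one buyer.

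We have not determined whether a deterministic mechanism that is weakly coalition-strategyproof, but not OSP, can beat the square-root bound. Nor have we determined whether the guarantee of Theorem 5.1 is compatible with exact budget balance and non-negative payments at the same time. Our tariffs are also posted in advance; the auction setting of [12], in which the group must bid before it knows the price, is not treated here.
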